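# EXACT NEUMANN CONTROL OF WAVES ON APPROXIMATIONS OF CONVEX PLANE DOMAINS: POLYGONS AND THE CRITICAL HÖLDER EXPONENT 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the wave equation with an $L^2$ Neumann boundary control in a convex plane domain $\Omega$ of class $C^2$, under the geometric control condition. We ask which approximations of $\Omega$ preserve exact controllability. We prove that it is preserved, in the same time and with a uniformly bounded cost, by all convex domains close to $\Omega$ in the Hausdorff distance, which include all inscribed polygons with short sides. The same holds for all domains close to $\Omega$ in $C^{1,2/3}$. In both cases the controls of minimal norm, taken with a smooth weight in time, converge strongly. The exponent $2/3$ is sharp. If the control is absent from some arc and $\alpha<2/3$, there are domains arbitrarily close to $\Omega$ in $C^{1,\alpha}$ that satisfy the geometric control condition and are not exactly controllable in any time.

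**Key words.** Neumann control, wave equation, curved domains, polygonal approximation, geometric control condition, boundary traces

**AMS subject classifications.** 93B05, 93B07, 35L05, 35P20

## 1. Introduction

Before a boundary control is computed, a curved domain $\Omega$ is usually replaced by a simpler one. Casas and Sokolowski [10] isolated the effect of this replacement from that of any discretization. They treated semilinear elliptic equations in a convex plane domain of class $C^2$ and inscribed polygons with sides of length at most $h$. They bounded the change of the optimal control by $Ch^{5/3}$ for Neumann controls and by $Ch$ for Dirichlet controls. The second order is sharp [9].

We take up their question, in the same geometry, for the exact Neumann control of the wave equation. Here the difficulty comes before any error estimate, because the perturbed problem may have no feasible control. All frequencies have to be driven to rest, including those whose wavelength is comparable to, or much shorter than, the details of the perturbed boundary.

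Assume that $\Omega\subset\mathbb R^2$ is convex, is of class $C^2$, and satisfies the geometric control condition in time $T$. In section 6 we prove that exact controllability in time $T$ holds, with a uniform cost, in every convex domain close to $\Omega$. No condition is imposed on the distribution of the vertices of an inscribed polygon. The same conclusion holds in every domain close to $\Omega$ in $C^{1,2/3}$, and in both cases the optimal controls converge. In section 7 we prove that controllability can be lost for all times under an arbitrarily small $C^{1,\alpha}$ perturbation if $\alpha<2/3$ and some arc carries no control. Thus, for a control that omits an arc, *exact Neumann controllability is stable at $\Omega$ in the $C^{1,\alpha}$ topology if and only if $\alpha\ge2/3$.*

For smooth domains, the sufficiency of the geometric condition is due to Bardos, Lebeau, and Rauch [2]. With Dirichlet conditions, Burq [6] lowered the regularity of the boundary to $C^3$. Burq, Dehman, and Le Rousseau [7, 8] reached $C^2$ boundaries and $C^1$ metrics, and proved stability under Lipschitz perturbations of the metric; see also [4]. For a Euclidean domain this amounts to $W^{2,\infty}$ perturbations, which contain neither polygons nor general $C^{1,\alpha}$ curves. Multiplier methods apply to polygons [13, 18], but they restrict the control region and the time. To our knowledge, neither of the two stability results above, nor the threshold, follows from the existing literature on controllability.

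The exponent has a simple origin. A Neumann wave of wavelength $\varepsilon$ can live in a boundary layer of depth $\varepsilon^{2/3}$. A corrugation of slope $\varepsilon^\alpha$ at the scale $\varepsilon$ reflects it backward at the rate $\varepsilon^{\alpha-2/3}$. To show that nothing worse can happen, we need the bound $\varepsilon^{-2/3}$ for the squared $L^2$ norm of the trace. For smooth domains it is due to Tataru [22]; see also [3]. We prove it with a constant that is uniform in our two classes, by means of an identity of degree four in the wave. This argument borrows from the bilinear virial identities of Planchon and Vega [19], from Payne's $P$-function [21], and from the use of determinants of divergence-free tensors [20]. The propagation argument follows the measure approach of [12, 8]. The counterexample combines whispering gallery modes with the guided waves of Neumann gratings [5, 17]. As in [11], it places faster and faster oscillations on disjoint intervals.

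The paper is organized as follows. Sections 2 and 3 introduce the control problem and the approximating domains. Section 4 contains the boundary estimates, and section 5 the propagation of high frequencies. Uniform controllability and convergence are proved in section 6, and the counterexample is constructed in section 7. We do not treat higher dimensions, nonconvex limit domains, or rates of convergence.

## 2. Neumann control problem

We make the following hypotheses.

(H1) $\Omega\subset\mathbb R^2$ is open, bounded, and convex, $0\in\Omega$, and $\Gamma=\partial\Omega$ is of class $C^2$.

(H2) $T>0$ and $\theta(t,x)=\theta_1(t)\theta_2(x)$. The function $\theta_1\in C^\infty(\mathbb R)$ is positive in $(0,T)$ and zero elsewhere, and $0\le\theta_2\in C_c(\mathbb R^2)$. We set $O=\{\theta_2>0\}$.

For a bounded Lipschitz domain $D$ and $(y_0,y_1)\in H^1(D)\times L^2(D)$, the state equation is

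$$
y_{tt}-\Delta y=0\ \text{ in }(0,T)\times D,\qquad \partial_\nu y=\theta u\ \text{ on }(0,T)\times\partial D,\qquad (y,y_t)(0)=(y_0,y_1).
$$

The control problem is

$$
(\mathrm{NP}_D)\qquad \min\ \|u\|_{L^2((0,T)\times\partial D)}\quad\text{subject to}\quad y(T)=y_t(T)=0 .
$$

We say that $D$ is *controllable* if $(\mathrm{NP}_D)$ has a feasible control for all data.

Let $A=-\Delta$ be the Neumann Laplacian of $D$. For a solution of $z_{tt}+Az=0$ we put

$$
\|z\|_s^2=\|(1+A)^{s/2}z(0)\|_{L^2}^2+\|(1+A)^{(s-1)/2}z_t(0)\|_{L^2}^2 .
$$

We call $z$ *elementary* if its data are finite combinations of eigenfunctions. The state is defined by transposition, so $u$ is feasible if and only if

$$
\int_0^T\!\!\int_{\partial D}\theta uz=\ell_D(z):=\langle z_t(0),y_0\rangle-\int_Dz(0)y_1\qquad\text{for all elementary }z. \tag{2.1}
$$

By the Riesz and Banach–Steinhaus theorems, $D$ is controllable if and only if

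$$
\|z\|_0\le C\|\theta z\|_{L^2((0,T)\times\partial D)}\qquad\text{for all elementary }z. \tag{2.2}
$$

The solution $\bar u_D$ of $(\mathrm{NP}_D)$ is then the only feasible control in the closure of the functions $\theta z|_{\partial D}$. It satisfies $\|\bar u_D\|\le C\|(y_0,y_1)\|_{H^1\times L^2}$ with the constant of (2.2).

A *ray* of a $C^1$ domain $D$ is a Lipschitz curve $x:(0,T)\to\bar D$ such that

$$
|\dot x|=1\ \text{ a.e.},\qquad \ddot x=-\nu(x)\lambda ,
$$

where $\lambda\ge0$ is a finite measure carried by $\{t:x(t)\in\partial D\}$. This covers billiard trajectories and gliding rays. The geometric control condition is the following.

(H3) Every ray of $\Omega$ satisfies $\lambda(\{t:x(t)\in O\})>0$.

If $\Omega$ is strictly convex, (H3) says that every ray meets $\Gamma\cap O$. In general, as in [2], a contact that does not deflect the ray is not counted.

## 3. The approximating domains

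Boundaries are oriented counterclockwise. We write $\gamma$ for the arclength parametrization of $\partial D$, $\tau=\gamma'=(\cos\beta,\sin\beta)$, and $\nu=-\tau^\perp$, where $\perp$ is the rotation by $\pi/2$. The parametrization of $\Gamma$ is $\gamma_0$ and its curvature is $\kappa\ge0$. For small $h>0$ we define two classes.

* $\mathcal C_h$ consists of the convex domains at Hausdorff distance at most $h$ from $\Omega$.
* $\mathcal H^\alpha_h$ consists of the domains bounded by a curve $\gamma_0+\delta\gamma$ with $\|\delta\gamma\|_{C^{1,\alpha}}\le h$.

We set $\mathcal A_h=\mathcal C_h\cup\mathcal H_h^{2/3}$. As $h\to0$, the boundaries and the normals of these domains converge uniformly to those of $\Omega$. For $\mathcal C_h$, the reason is that limits of supporting lines are supporting lines.

All these domains are star-shaped. Suppose that the radial functions of $D_k$ converge uniformly to that of $D$, and that their derivatives converge boundedly almost everywhere. After a radial change of variables, the Neumann forms are uniformly elliptic and their coefficients converge almost everywhere. Hence the eigenvalues converge and are uniformly comparable, and along a subsequence orthonormal bases of eigenfunctions converge in $H^1(D)$. We use two consequences.

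(S1) Inequalities such as (2.2), with a fixed constant, pass from $D_k$ to $D$. Every $D\in\mathcal A_h$ is such a limit of smooth domains of $\mathcal A_{2h}$. It is therefore enough to prove uniform estimates for smooth domains.

(S2) If $z_k$ are solutions in $D_k$ with $\|z_k\|_0$ bounded, then along a subsequence their Fourier coefficients converge to those of a solution $z$ in $D$. Moreover $\|z_k\|_{-1}\to\|z\|_{-1}$, and the traces converge as distributions in $t$ with values in $L^2(\partial D)$.

Finally, given $\eta\in(0,1/10)$, there is $r_0\in(0,1/10)$ such that the following holds for small $h$ and smooth $D\in\mathcal A_h$. In the tangent and inward normal coordinates at any boundary point, $D$ coincides in $B(0,4r_0)$ with $\{x_2>\phi(x_1)\}$, where $\phi:\mathbb R\to\mathbb R$ satisfies

$$
\phi(0)=\phi'(0)=0,\qquad|\phi'|\le\eta,\qquad \phi\text{ is convex or }[\phi']_{C^{2/3}}\le\eta . \tag{3.1}
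$$

## 4. Estimates near the boundary

In this section $D\in\mathcal A_h$ is smooth. Let $\mathcal V_\varepsilon$ be the real spectral subspace of $\sqrt A$ for the interval $[1/\varepsilon,1/\varepsilon+1]$. To a function $v$ we associate the density $e=|v|^2+|\varepsilon\nabla v|^2$.

**THEOREM 4.1.** *Assume* (H1). *There is $C>0$ such that, for $h$ and $\varepsilon$ small, $v\in\mathcal V_\varepsilon$ with $\|v\|_{L^2}\le1$, $x\in\mathbb R^2$, and $r\ge\varepsilon$,*

$$
\int_{D\cap B(x,r)}e\le Cr,\qquad \varepsilon\|\nabla e\|_{L^2(D)}\le C,\qquad \int_{D\cap\{\operatorname{dist}(\cdot,\partial D)<r\}}e\le Cr\varepsilon^{-2/3}. \tag{4.1}
$$

The proof requires some notation and two lemmas. For a finite combination $v$ of eigenfunctions and $r\ge\varepsilon$, let

$$
Q_r[v](x)=\varepsilon^{-3}\int_{-\varepsilon}^{\varepsilon}\int_{D\cap B(x,3r)}|\cosh(t\sqrt A)v|^2\,dx'\,dt .
$$

The function $\cosh(t\sqrt A)v$ is harmonic in $D\times\mathbb R$ and has zero normal derivative. If $D$ is convex, the square of its gradient is subharmonic and has nonpositive normal derivative, so the estimates of Moser and Caccioppoli apply. If $D\in\mathcal H_h^{2/3}$, the conormal Schauder estimates apply [16]. Thus

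$$
\sup_{D\cap B(x,2r)}e\le CQ_r[v](x),\qquad \varepsilon^{4/3}[\varepsilon\nabla v]^2_{C^{2/3}(D\cap B(x,2\varepsilon))}\le CQ_\varepsilon[v](x), \tag{4.2}
$$

where the second bound is asserted only in the Hölder class. The operators $\cosh(t\sqrt A)$, $|t|\le\varepsilon$, are uniformly bounded on $\mathcal V_\varepsilon$. Hence integral bounds valid on all of $\mathcal V_\varepsilon$ give bounds for $Q_r$.

Let $v\in\mathcal V_\varepsilon$ with $\|v\|\le1$. Then $\varepsilon^2\Delta v+v=\varepsilon f$, with $f\in\mathcal V_\varepsilon$ and $\|f\|\le3$. Put

$$
\Lambda=\tfrac12(v^2-|\varepsilon\nabla v|^2)=-\tfrac14\varepsilon^2\Delta(v^2)+\tfrac12\varepsilon fv,\qquad \Sigma_0=\varepsilon^2\nabla v\otimes\nabla v+\Lambda I . \tag{4.3}
$$

We have $\operatorname{div}\Sigma_0=f\,\varepsilon\nabla v$ and $\det\Sigma_0=e\Lambda/2$.

A *cutoff* is a function $0\le\psi\le1$ supported in a ball of radius $r_0$, with $|\nabla^j\psi|\le C_*r_0^{-j}$ for $j\le2$, where $C_*$ is a large absolute constant. We require either that the ball be centered on $\partial D$, in which case we use the chart (3.1), or that $\operatorname{supp}\psi\subset D$. Until the end of the proof of Theorem 4.1, constants $C$ are independent of $\eta$ and $r_0$, while constants $C_0$ may depend on them.

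Extend $\Sigma=\psi\Sigma_0$ by zero to the epigraph of $\phi$, or to the plane for an interior cutoff. Let $G=\operatorname{div}\Sigma$, $\mathbf i=(1,0)$, and

$$
P(x)=\int_{x_2}^\infty\Sigma(x_1,x_2')\mathbf i\,dx_2',\qquad \tilde G(x)=\int_{x_2}^\infty G(x_1,x_2')\,dx_2'.
$$

Then $|\tilde G(x)|\le g(x_1)$ with $\int g=\|G\|_{L^1}\le C_0$. For every vector $\xi$,

$$
\xi\cdot\nabla P=\Sigma\xi^\perp+\xi_1\tilde G . \tag{4.4}
$$

In a boundary chart put $n=(-\phi',1)$ and $p(x_1,d)=P(x_1,\phi(x_1)+d)$. Then

$$
\partial_dp=-\Sigma\mathbf i,\qquad\partial_1p=\Sigma n+\tilde G. \tag{4.5}
$$

Write $p(\cdot,0)=S\tau+Y\tau^\perp$, with $\beta=\arctan\phi'$. The Neumann condition gives $\tau\cdot\Sigma n=0$ for $d=0$. Therefore

$$
S'=Y\beta'+\tau\cdot\tilde G. \tag{4.6}
$$

With a constant $R\ge3$ to be chosen, define

$$
M_0=\sup|S|,\qquad M_1=\sup_{x,\ r\ge R\varepsilon}\frac1r\int_{D\cap B(x,r)}e,\qquad M_2=\sup|P|,\qquad M_3=\sup_{r\ge\varepsilon}\frac{\varepsilon^{2/3}}r\int_{\operatorname{dist}(\cdot,\partial D)<r}e .
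$$

The suprema also run over all $v$ as above and all cutoffs. They are finite because $\mathcal V_\varepsilon$ is a finite dimensional space of smooth functions.

**LEMMA 4.2.** *There is an absolute choice of $R$ such that $M_1+M_2\le CM_0+C_0$ for all sufficiently small $\eta$.*

*Proof.* Since $\partial_\nu v=0$, we have $2\int_DW\Lambda=\varepsilon\int_D(v\,\varepsilon\nabla v\cdot\nabla W+Wfv)$ for Lipschitz $W$. A sum over dyadic annuli gives

$$
\Big|\int_DW\Lambda\Big|\le C\Big(\frac{M_1}R+1\Big)\quad\text{if }\ |\nabla^jW|\le(r+|x-x_0|)^{-1-j}\ \ (j=0,1),\quad r\ge R\varepsilon. \tag{4.7}
$$

*Step 1. Estimate of $M_1$.* Radii $r\ge r_0/4$ contribute at most $C_0$. For smaller $r$, take a boundary chart with $\psi=1$ on $B(0,r_0/2)$ and the Morawetz multiplier $X=x(r^2+|x|^2)^{-1/2}$. By (4.5),

$$
\int\psi\big(DX(\varepsilon\nabla v,\varepsilon\nabla v)+\Lambda\operatorname{div}X\big)=\int p(x_1,0)\cdot\frac{d}{dx_1}X(x_1,\phi(x_1))\,dx_1+O(C_0).
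$$

On the graph, $X_2=X_1\,\phi/x_1$. By (3.1), the supremum and the variation of $\phi/x_1$ on $[-r_0,r_0]$ are at most $C\eta$. Hence $X_1$ has variation at most $C$, and $X_2$ has variation at most $C\eta$. Also $|p_1(\cdot,0)|\le M_0+\eta M_2$.

The matrix $DX$ is nonnegative, and it is bounded below by $c/r$ on $B(0,2r)$. Using (4.7) for $\psi\operatorname{div}X$, and again for a bump function together with $e=2|\varepsilon\nabla v|^2+2\Lambda$, we obtain

$$
\frac1r\int_{D\cap B(0,r)}e\le C\Big(M_0+\eta M_2+\frac{M_1}R\Big)+C_0 .
$$

Consider now a ball $B(x_0,r)$ meeting $D$, and let $d=\operatorname{dist}(x_0,\partial D)$. If $d\le4r$, it lies in a boundary ball of radius $5r$. Otherwise we test $\Sigma_0$ with the multiplier centered at $x_0$ and cut off in $B(x_0,d)$. The additional term is at most $Cd^{-1}\int_{B(x_0,d)}e$, which is controlled by a boundary ball of radius $2d$. None of these constants depends on $R$. Fixing $R$ large, we get

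$$
M_1\le C(M_0+\eta M_2)+C_0. \tag{4.8}
$$

*Step 2. Estimate of $M_2$.* It suffices to consider points $x_0$ within $2r_0$ of the center of the cutoff. Let $\xi$ be a unit vector close to one of the four diagonal directions. Follow the half-line $x_0+\mathbb R_+\xi$ to the point $x_\xi$ where it leaves the epigraph. If it does not leave, or if the cutoff is interior, take for $x_\xi$ a distant point, at which $P=0$. Since $\Sigma\xi^\perp\cdot\xi^\perp\ge\psi\Lambda$, (4.4) gives

$$
\xi^\perp\cdot P(x_0)\le|P(x_\xi)|-\int_{[x_0,x_\xi]}\psi\Lambda+C_0 .
$$

Average over $\xi$ with a smooth weight $\chi\ge0$ symmetric about the diagonal direction. The line integral becomes $\int_D\psi\chi\Lambda/|x-x_0|$. Its part near $B(x_0,R\varepsilon)$ is bounded by $CM_1$, because $\sup e\le CM_1/\varepsilon$ by (4.2). The rest is bounded by (4.7).

If $x_0$ is on the graph, the two upward directions give $|P_2(x_0)|\le P_1(x_0)+CM_1+C_0$. Since $|P_1|\le|S|+\eta|P|$ there, it follows that $|P|\le C(M_0+M_1)+C_0$ on the graph. The four directions then give this bound at every point. Together with (4.8), this proves the lemma for small $\eta$. ∎

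**LEMMA 4.3.** *Let $K=M_2+C_0(1+M_3)$, with $C_0$ large enough. In every boundary chart,*

$$
\sup|S|\le C\eta K+C_0,\qquad\Big|\int(S^2-Y^2)\beta'\,dx_1\Big|\le CK^2 .
$$

*Proof.* If $\phi$ is convex, then $\int|\beta'|\le2\eta$, and both bounds follow from (4.6). Suppose that $[\phi']_{C^{2/3}}\le\eta$. For functions supported in $[-1,1]$ let

$$
\|F\|_*=\|F\|_{L^\infty}+\int_0^1L^{-4/3}\|F(\cdot+L)-F\|_{L^1}\,dL .
$$

This norm is submultiplicative. Indicators of intervals and $C^{2/3}$ functions act as bounded multipliers. The duality between $B^{1/3}_{1,1}$ and $B^{-1/3}_{\infty,\infty}$ [23] gives

$$
\Big|\int F\beta'\Big|\le C\eta\|F\|_* . \tag{4.9}
$$

*Step 1. Reduction.* It is enough to prove $\|Y\|_*\le CK$. The bound for $\sup|S|$ then follows from (4.6) and (4.9). Moreover, if $|b|\le1$, then $\int(S(\cdot+L)-S)b=L\int S'b_L$, where $b_L$ is a running mean of $b$ and $\|Yb_L\|_*\le CKL^{-1/3}$. Thus $\|S(\cdot+L)-S\|_{L^1}\le CKL^{2/3}$ and $\|S\|_*\le CK$. The second assertion follows from (4.9).

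Put $Z=n\cdot p$, so that $Z(\cdot,0)=|n|Y$. We shall prove that, for $L\le r_0$ and $|b^{(j)}|\le L^{-j}$ $(j\le3)$,

$$
L\Big|\int Z(\cdot,0)b'\Big|\le CKL^{1/3}c_L,\qquad c_L=L^{1/6}+\min\{L/\varepsilon,\varepsilon/L\}^{1/6}. \tag{4.10}
$$

Let $\rho_L$ be a mollifier at scale $L$ and $F_L=(\rho_{L/2}-\rho_L)*Z(\cdot,0)$. By duality, (4.10) gives

$$
\|F_L\|_{L^1}+L\|F_L'\|_{L^1}\le CKL^{1/3}c_L .
$$

Hence $F_L$ contributes at most $CKc_L$ to the integral in $\|\cdot\|_*$, while $\rho_{r_0}*Z(\cdot,0)$ contributes at most $CM_2$. The sum of $c_L$ over $L=2^{-j}r_0$ is bounded independently of $\varepsilon$. So (4.10) implies $\|Y\|_*\le CK$.

We denote by $\phi_\delta$ and $n_\delta$ the mollifications at scale $\delta$. If $L\le\varepsilon$, replace $n$ by $n_L$ and integrate by parts. Since $\|\partial_1p(\cdot,0)\|_{L^1}\le K\varepsilon^{-2/3}$ by (4.2) and (4.5), the left-hand side of (4.10) is at most $CK(L^{2/3}+L\varepsilon^{-2/3})$. This proves (4.10) in that case.

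*Step 2. Estimates at depth $\delta$.* Let $\varepsilon\le\delta\le L$ and $\mathcal R(\delta)=K(\varepsilon^{4/3}\delta^{-2}+\delta^{-1/3})$. For a fixed $\Theta\in C_c^\infty(0,\infty)$, a fixed polynomial $B$, and $|b_0^{(j)}|\le\delta^{-j}$ $(j\le2)$, we have

$$
\Big|\frac1\delta\iint\Theta(d/\delta)B(\phi')b_0(x_1)\psi\Lambda\Big|\le C\mathcal R(\delta). \tag{4.11}
$$

Indeed, write $d=x_2-\phi$ and replace $\phi$ by $\phi_\delta$. This changes the integral by at most $C\delta^{-1/3}\int e$. The new weight vanishes near the boundary and has second derivatives of size $\delta^{-2}$. Two integrations by parts in (4.3) and the definition of $M_3$ give (4.11).

Put $v_n=\varepsilon n\cdot\nabla v$. By (4.5), for $|x_1|\le r_0$,

$$
\partial_1(n_\delta\cdot p)=\psi(v_n^2+|n|^2\Lambda)+O\big(\delta^{2/3}\psi e+\delta^{-1/3}M_2+g\big). \tag{4.12}
$$

The left-hand side has zero integral in $x_1$. Thus (4.11) yields, for $\Theta\ge0$,

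$$
\iint\Theta(d/\delta)\psi v_n^2\le C\delta\mathcal R(\delta). \tag{4.13}
$$

Fix such a $\Theta$ with integral one, and set $\bar Z_\delta=\int\Theta(t)Z(\cdot,\delta t)\,dt$. Testing (4.12) with $b$, we get

$$
L\Big|\int\bar Z_\delta b'\Big|\le C\big(L\mathcal R(\delta)+K\delta^{2/3}\big). \tag{4.14}
$$

*Step 3. Descent to the boundary.* By (4.5),

$$
\partial_dZ=-\psi\,(v_n\,\varepsilon\,\mathbf i\cdot\nabla v-\phi'\Lambda).
$$

The difference $\bar Z_\delta-\bar Z_{\delta/2}$ is the integral in $d$ of $\Theta_1(d/\delta)\partial_dZ$, with $\Theta_1\in C_c^\infty(0,\infty)$. We apply the Cauchy–Schwarz inequality and (4.13) to the first term, and (4.11) to the second:

$$
L\Big|\int(\bar Z_\delta-\bar Z_{\delta/2})b'\Big|\le C\big(\delta\mathcal R(\delta)\min\{1,K\delta\varepsilon^{-2/3}\}\big)^{1/2}+C\delta\mathcal R(\delta)\le CK(\varepsilon^{1/3}+\delta^{1/3}).
$$

For $\delta\le2\varepsilon$ we have directly $\|\bar Z_\delta-Z(\cdot,0)\|_{L^1}\le CK\varepsilon^{1/3}$. Summing over dyadic depths and using (4.14), we bound the left-hand side of (4.10) by

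$$
CK\big(\varepsilon^{1/3}(1+\log(\delta/\varepsilon))+\delta^{1/3}+L\varepsilon^{4/3}\delta^{-2}+L\delta^{-1/3}\big).
$$

The choice $\delta=\max\{L^{3/2},(L\varepsilon)^{1/2}\}$ gives (4.10). ∎

*Proof of Theorem 4.1.* By the two lemmas, we can fix $\eta$ so small that

$$
M_1+M_2\le C_0(1+M_3). \tag{4.15}
$$

Now $r_0$ is fixed, and we no longer distinguish $C$ from $C_0$.

*Step 1. The determinant.* By (4.5), $\det\Sigma=\Sigma\mathbf i\times\Sigma n=\partial_1p\times\partial_dp+\partial_dp\times\tilde G$. We integrate by parts and use (4.6):

$$
\int\det\Sigma=\frac12\int(p\times\partial_1p)(x_1,0)\,dx_1+O(M_2)=\frac12\int(S^2-Y^2)\beta'\,dx_1+O(M_2).
$$

For an interior cutoff only the term $O(M_2)$ is present. Take finitely many cutoffs with $\sum\psi_i^2=1$ on $D$. Lemma 4.3 and (4.15) give

$$
\int_D\det\Sigma_0\le C(1+M_3)^2. \tag{4.16}
$$

*Step 2. The quartic identity.* Let $q=\varepsilon\nabla v$, $H=\varepsilon^2D^2v$, $H^c=(\operatorname{tr}H)I-H$, and $V=\frac12\varepsilon\nabla e$. Then $V=vq+Hq=-H^cq+\varepsilon fq$. The Cayley–Hamilton theorem gives

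$$
|H^cq|^2=(\varepsilon f-v)\,q\cdot H^cq-|q|^2\det H .
$$

Substituting $H^cq=\varepsilon fq-V$, we find

$$
|V|^2+|q|^2\det H=v\,q\cdot V+\varepsilon f\,q\cdot V-\varepsilon fv|q|^2 .
$$

The Neumann condition implies $\int v\,q\cdot V=2\int\det\Sigma_0-\frac\varepsilon2\int efv$. It also implies that $q$ is tangent to $\partial D$. Hence Stokes' formula gives

$$
\int_D|q|^2\det H=\frac{\varepsilon^2}4\oint|q|^2\,q\times dq=\frac{\varepsilon^2}4\oint|q|^4\,d\beta .
$$

We arrive at

$$
\int_D|V|^2+\frac{\varepsilon^2}4\oint|q|^4d\beta=2\int_D\det\Sigma_0+\varepsilon\int_Df\Big(q\cdot V-v|q|^2-\frac{ev}2\Big). \tag{4.17}
$$

Since $\varepsilon\sup e\le CM_1$, the last term is at most $\frac12\|V\|^2+CM_1$.

If $D$ is convex, the boundary term is nonnegative. In the Hölder class, divide $\partial D$ into arcs of length about $\varepsilon$, with centers $x_j$. Since $2/3+2/3>1$, Young's inequality for Stieltjes integrals [24] applies on each arc. With (4.2), it bounds the absolute value of the boundary term by

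$$
C\varepsilon^{8/3}\sum_jQ_\varepsilon[v](x_j)^2\le C\varepsilon^{8/3}\cdot\frac{M_1}\varepsilon\cdot\frac{M_3}{\varepsilon^{5/3}}=CM_1M_3 .
$$

In both cases, (4.15)–(4.17) give $\varepsilon\|\nabla e\|_{L^2}\le C(1+M_3)$.

*Step 3. Conclusion.* On a vertical segment of length $r_0$ in a chart,

$$
\sup e\le C\int e+C\Big(\int e\Big)^{1/3}\Big(\int|\partial_2e|^2\Big)^{1/3}.
$$

We integrate in $x_1$ and sum over the charts. This gives $M_3\le C+C(1+M_3)^{2/3}$. Hence $M_3\le C$, and (4.1) follows. ∎

We now pass to waves. Consider sequences $h_k\to0$ and $\varepsilon_k\to0$, smooth domains $D_k\in\mathcal A_{h_k}$, and, omitting the index $k$,

$$
v(t)=e^{-it\sqrt A}v_0,\qquad\|v_0\|_{L^2}=1,\qquad v_0\text{ has $\sqrt A$-spectrum in }\{|\lambda-1/\varepsilon|\le3\varepsilon^{-1/4}\}. \tag{4.18}
$$

For $r=2^j\varepsilon$, $j\ge0$, put

$$
Q_j(t,s)=Q_r[v(t)](\gamma(s)),\qquad\omega_j(s)=r+\operatorname*{osc}_{[s-r,s+r]}\beta .
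$$

**COROLLARY 4.4.** *For every bounded interval $I$,*

$$
\int_I\oint Q_j\le C4^j\varepsilon^{-2/3},\qquad\int_I\oint\omega_jQ_j\le C8^j,\qquad\lim_{k\to\infty}\int_I\oint\omega_jQ_j=0\ \text{ for each }j .
$$

*Proof.* Split $v_0$ into spectral intervals of length one. Multiply $v$ by a Schwartz function of $t$ that has compactly supported Fourier transform and is bounded below on $I$. The time spectra of the pieces have bounded overlap, and the three quantities are squares of Hilbert seminorms. By Plancherel's theorem, it suffices to prove the bounds without the time integral, uniformly on the unit ball of $\mathcal V_{\varepsilon'}$ for $\varepsilon'$ comparable to $\varepsilon$.

The first bound follows from the last estimate in (4.1). In the Hölder class $\omega_j\le C2^j\varepsilon^{2/3}(h+\varepsilon^{1/3})$, which gives the other two. The same argument handles the term $r$ of $\omega_j$ in the convex class.

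In that class $d\beta$ is a positive measure of mass $2\pi$. The remaining term is controlled by $C2^j\oint F\,d\beta$, where $F(x)=\varepsilon^{-1}\int_{D\cap B(x,6r)}e\le C2^j$. For $N\ge6$, Poincaré's inequality at the scale $Nr$ and the first estimate in (4.1) give

$$
F(x)\le\frac{C2^j}N+C4^jN\,\varepsilon\|\nabla e\|_{L^2(D\cap B(x,CNr))}.
$$

The $d\beta$-measure of balls of radius $CNr$ tends to zero uniformly, because the normals converge uniformly to a continuous field. By the Cauchy–Schwarz inequality, Fubini's theorem, and the second estimate in (4.1), the integral of the last term tends to zero. Now let $N\to\infty$. ∎

## 5. Propagation of high frequencies

We keep the sequence (4.18). Let $w$ be the extension of $v$ by zero and $U(t,s)=v(t,\gamma(s))$. The function $\tilde f=\varepsilon^2\Delta v+v$ is a wave with the same spectral localization, and $\|\tilde f\|_{L^2}\le C\varepsilon^{3/4}$.

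Along a subsequence, $w$ has a semiclassical measure $\mu\ge0$ [12, 25]:

$$
\int\langle a^w(t,x,\varepsilon D)w,w\rangle\,dt\to\int a\,d\mu,\qquad a\in C_c^\infty(\mathbb R\times\mathbb R^2\times\mathbb R^2).
$$

The bound on $\varepsilon\nabla v$ gives $\|w(\cdot+\varepsilon x')-w\|_{L^2}^2\le C|x'|$ for $|x'|\le1$. So no mass is lost, and the $t$-marginal of $\mu$ is Lebesgue measure. Green's formula and Corollary 4.4 give

$$
\int\langle w,(\varepsilon^2\Delta+1)a^ww\rangle\,dt=O(\varepsilon^{3/4}+\varepsilon^{1/3}).
$$

Thus $\mu$ is supported in $\mathbb R\times\bar\Omega\times\mathbb S^1$. For $|\xi|=1$ we define

$$
\mathcal L(a)=\int(\partial_t+\xi\cdot\nabla_x)a\,d\mu,\qquad \mathcal D_\nu a(\xi)=\int_0^1\nu\cdot\nabla_\xi a\big(\xi-2\rho(\xi\cdot\nu)\nu\big)\,d\rho .
$$

When $\xi\cdot\nu\ne0$, the second quantity equals $[a(\xi)-a(\xi-2(\xi\cdot\nu)\nu)]/(2\xi\cdot\nu)$. Both quantities depend only on the restriction of $a$ to $|\xi|=1$.

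**THEOREM 5.1.** *There is a positive Radon measure $\mathfrak n$ on $\mathbb R\times\Gamma\times\mathbb S^1$ such that*

$$
\mathcal L(a)=\int\mathcal D_{\nu(x)}a\,d\mathfrak n\qquad\text{for all }a\in C_c^\infty . \tag{5.1}
$$

*If the traces of $v$ tend to zero in $L^2$ on every compact subset of $(0,T)\times O$, then $\int\theta\,d\mathfrak n=0$.*

We first compute the boundary term. A *symbol* is a smooth function $m(t,x,\beta,\sigma)$ that is $2\pi$-periodic in $\beta$ and compactly supported in the other variables. We set

$$
\operatorname{Op}(m)U(s)=\big(m(t,\gamma(s),\beta(s),\varepsilon D_{s'})U\big)(s),\qquad D_{s'}=-i\partial_{s'} .
$$

Its kernel decays rapidly at the scale $\varepsilon$, so this operator is uniformly bounded in $L^2$.

We call a function *negligible* if it is bounded pointwise by $C\sum_j2^{-10j}\omega_jQ_j^{1/2}$. By (4.2), Corollary 4.4, and dominated convergence, such a function tends to zero in $L^2(dt\,ds)$ on bounded time intervals. Its scalar products with $U$ and with $\operatorname{Op}(m)U$ also tend to zero, although $U$ need not be bounded. Comparing the coefficients at $s$ and at $s'$ in the kernels, we see that

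$$
(\operatorname{Op}(m)^*-\operatorname{Op}(\bar m))U\ \text{ and }\ (\operatorname{Op}(m_1)\operatorname{Op}(m_2)-\operatorname{Op}(m_1m_2))U\ \text{ are negligible.} \tag{5.2}
$$

For large $k$, only the values of a symbol near the pairs $(x,\beta)$ given by $\Gamma$ and its tangent matter. Identities between symbols are understood in such a neighborhood.

**LEMMA 5.2.** *Let $a\in C_c^\infty$ be real. Let $b$ be any real symbol that equals $\mathcal D_\nu a(t,x,\sigma\tau+\sqrt{1-\sigma^2}\,\nu)$ for $|\sigma|\le1$, where $\tau$ and $\nu$ are determined by $\beta$. Then*

$$
\mathcal L(a)=\lim\frac12\operatorname{Re}\int\big\langle\operatorname{Op}((1-\sigma^2)b)U,U\big\rangle\,dt. \tag{5.3}
$$

Such a symbol exists. Indeed, $\mathcal D_\nu a$ is even in $\xi\cdot\nu$, and by Whitney's theorem a smooth even function is a smooth function of the square of its variable.

*Proof.* On the spectral interval in (4.18), $\lambda=(1+\varepsilon^2\lambda^2)/(2\varepsilon)+O(\varepsilon^{1/2})$. With $B=a^w$, Green's formula therefore gives

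$$
\frac d{dt}\langle Bw,w\rangle=\big\langle(\partial_ta+\xi\cdot\nabla_xa)^ww,w\big\rangle+\operatorname{Im}\oint\bar U\,(-\varepsilon\partial_\nu Bw)\,ds+O(\varepsilon^{1/2}). \tag{5.4}
$$

Fix $t$ and $s$. Use tangent and inward normal coordinates at $\gamma(s)$, dilated by $1/\varepsilon$. Let $q(\sigma,\xi_2)$ be $a(t,\gamma(s),\cdot)$ in this frame. Up to a negligible function,

$$
-\varepsilon\partial_\nu Bw(\gamma(s))=\int\mathcal Kw,\qquad\mathcal K(x)=(2\pi)^{-2}\int i\xi_2\,q(\xi)e^{-ix\cdot\xi}d\xi .
$$

Let $b_0(\sigma)$ be a smooth, real, compactly supported extension of the even part of $q$ in $\xi_2$ on the unit circle. Then $q-b_0+b\xi_2$ vanishes on the circle, so

$$
q=b_0-b\xi_2+(\sigma^2+\xi_2^2-1)\,c .
$$

The function $c$ is real and smooth, compactly supported in $\sigma$, and rational in $\xi_2$ for large $|\xi_2|$. Hence

$$
Z(x)=(2\pi)^{-2}\int i\xi_2\,c\,e^{-ix\cdot\xi}d\xi
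$$

restricts to a function of the upper half-plane that is of Schwartz class up to $x_2=0$. It satisfies $(-\Delta-1)Z=\mathcal K$ there. At infinity,

$$
\xi_2^2c=b\xi_2-b_0+(1-\sigma^2)b/\xi_2+O(\xi_2^{-2}).
$$

Since $c$ is real, only the term in $1/\xi_2$ contributes an imaginary part as $x_2\downarrow0$. Thus

$$
\partial_2Z(x_1,0+)=\frac1{2\pi}\int m(\sigma)e^{-ix_1\sigma}d\sigma,\qquad\operatorname{Im}m=-\tfrac12(1-\sigma^2)b .
$$

The construction is smooth in $(t,x,\beta)$, so $m$ is a symbol.

Let $x_2=\phi(x_1)$ be the dilated boundary, and put $v^\flat(x)=v(x_1,x_2+\phi(x_1))$. We cut off at distance $r_0/\varepsilon$, which produces negligible errors. Then

$$
\int_{x_2>0}\mathcal Kv^\flat=\int\partial_2Z(x_1,0+)\,v^\flat(x_1,0)\,dx_1+\int_{x_2>0}(\nabla Z\cdot\nabla v^\flat-Zv^\flat).
$$

For $|x_1|\le2^{j-1}$ we have $|\phi'|\le C\omega_j$ and $|\phi|\le C2^j\omega_j$. Therefore the left-hand side differs from $\int\mathcal Kw$ by a negligible function. After the change from $x_1$ to arclength, the first term on the right differs from $\operatorname{Op}(m)U(s)$ by a negligible function.

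To estimate the last term, test the weak Neumann equation for $v$ with $Z(x_1,x_2-\phi(x_1))$. The terms containing $\phi'$ are negligible. What remains is bounded by $C\sum_j2^{-10j}Q_{2^j\varepsilon}[\tilde f]^{1/2}$. By Corollary 4.4, its scalar product with $U$ is $O(\varepsilon^{3/4-2/3})$.

We integrate (5.4) in time. By (5.2), the real part of $m$ does not contribute to the limit, and we obtain (5.3). ∎

*Proof of Theorem 5.1.* Let $\mathcal G=\{(t,x,\pm\tau(x)):x\in\Gamma\}$ be the glancing set.

*Step 1. The transversal part of the trace is bounded.* Let $I$ be a bounded interval and $\chi\in C_c^\infty(-1,1)$. Choose a real $a_0\in C_c^\infty$ that vanishes near $\{x\in\Gamma,\ |\xi|=1,\ \xi\cdot\nu\le0\}$. We require also that $a_0=1$ when $t\in I$, $x\in\Gamma$, $|\xi|=1$, $\xi\cdot\nu>0$, and $\xi\cdot\tau\in\operatorname{supp}\chi$. For $a=a_0^2$ we can choose $b$ so that $\frac12(1-\sigma^2)b=m_0^2$, where

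$$
m_0=\tfrac12(1-\sigma^2)^{1/4}a_0\big(t,x,\sigma\tau+\sqrt{1-\sigma^2}\,\nu\big)
$$

is a symbol supported in $|\sigma|<1$. By (5.2) and (5.3), $\operatorname{Op}(m_0)U$ is bounded in $L^2$. Composing with $\operatorname{Op}(\chi/m_0)$ shows that $\chi(\varepsilon D)U$ is bounded in $L^2(I\times\partial D)$.

We identify the boundaries by proportional arclength. Along a subsequence, $U$ then has a semiclassical measure on $\{|\sigma|<1\}$. Multiply it by $\frac12(1-\sigma^2)$ and identify $\sigma$ with $\sigma\tau+\sqrt{1-\sigma^2}\,\nu$. This gives a positive Radon measure $\mathfrak n_0$ on the complement of $\mathcal G$.

Suppose that $a$ is locally independent of $\xi$ near $\mathcal G$. Then $b$ can be taken with support in $|\sigma|<1$. By (5.2), we may replace $U$ in (5.3) by a bounded sequence $\chi(\varepsilon D)U$. We may then replace $\gamma$ and $\beta$ by their uniform limits. Thus

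$$
\mathcal L(a)=\int\mathcal D_\nu a\,d\mathfrak n_0 \tag{5.5}
$$

for such $a$. By mollification, this remains true if $a$ is only of class $C^1$.

*Step 2. The glancing set.* Extend $\tau$ and $\nu$ to $C^1$ fields near $\Gamma$ by the nearest point projection, and let $d$ be the signed distance to $\Gamma$. Let $\chi$ be an even cutoff function, equal to one near zero and nonincreasing on $\mathbb R_+$. For arbitrary $a$ put

$$
a^\delta=a-\chi(\xi\cdot\nu/\delta)\,\chi(d/\delta)\,\big(a-a(t,x,\pm\tau(x))\big),
$$

where the sign is that of $\xi\cdot\tau$. Formula (5.5) applies to $a^\delta$. On $\Gamma$ and outside $\mathcal G$ we have $\mathcal D_\nu a^\delta=(1-\chi(\xi\cdot\nu/\delta))\mathcal D_\nu a$.

The last factor in the definition of $a^\delta$ is $O(\delta)$ on the support of the cutoffs. Hence $(\partial_t+\xi\cdot\nabla_x)(a-a^\delta)$ is uniformly bounded. It tends to zero outside $\mathcal G$. On $\mathcal G$ it equals $\kappa\,\nu\cdot\nabla_\xi a$, because $\tau\cdot\nabla\tau=-\kappa\nu$. Consequently

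$$
\mathcal L(a)=\int_{\mathcal G}\kappa\,\mathcal D_\nu a\,d\mu+\lim_{\delta\to0}\int(1-\chi(\xi\cdot\nu/\delta))\,\mathcal D_\nu a\,d\mathfrak n_0 .
$$

Take $a=\rho(t,x)X(x)\cdot\xi$, with $\rho\ge0$ and a smooth field $X$ such that $X\cdot\nu\ge1$ on $\Gamma$. Monotone convergence shows that $\mathfrak n_0$ is finite on bounded time intervals. Dominated convergence then gives (5.1), with $\mathfrak n=\mathfrak n_0+\kappa\mu|_{\mathcal G}$.

Finally, assume that the traces tend to zero in the control region. If $\rho$ is supported in that region, (5.3) and the rapid decay of the kernels give $\mathcal L(\rho X\cdot\xi)=0$. Therefore $\int\rho\,d\mathfrak n=0$. ∎

**LEMMA 5.3.** *If* (5.1) *holds and $\int\theta\,d\mathfrak n=0$, then* (H3) *fails.*

*Proof.* Let $N$ be the image of $\mathfrak n\otimes d\rho|_{(0,1)}$ under the map $\xi\mapsto\xi-2\rho(\xi\cdot\nu)\nu$. Extend $\nu$ continuously to the plane, with compact support. Then (5.1) reads

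$$
\partial_t\mu+\operatorname{div}_x(\xi\mu)-\operatorname{div}_\xi(\nu N)=0\qquad\text{in }\mathbb R\times\mathbb R^4 .
$$

Denote by an index $\delta$ the convolution with a kernel of width $\delta$ that is compactly supported in $t$ and Gaussian in $(x,\xi)$. The positive probability densities $\mu_\delta(t)$ solve a continuity equation with velocity $((\xi\mu)_\delta,-(\nu N)_\delta)/\mu_\delta$. This velocity is smooth and $\mu_\delta$-integrable on $[0,T]\times\mathbb R^4$. By [1, Proposition 8.1.8], its flow exists on $[0,T]$ for $\mu_\delta(0)$-almost every initial point, and it transports $\mu_\delta(0)$ to $\mu_\delta(t)$.

Along a trajectory $(x(t),\xi(t))$ put $l=N_\delta/\mu_\delta$, and consider

$$
\int_0^T\Big(|\dot x-\xi|+|\dot\xi+\nu(x)l|+\operatorname{dist}(x,\Omega)+\big||\xi|-1\big|+\big(\operatorname{dist}(x,\Gamma)+\theta(t,x)\big)l\Big)dt. \tag{5.6}
$$

Its mean with respect to $\mu_\delta(0)$ tends to zero with $\delta$. For instance, the mean of the second term is $\int|(\nu N)_\delta-\nu N_\delta|$. The mean of $\int_0^Tl$ stays bounded. By Markov's inequality, there are trajectories along which (5.6) tends to zero and $\int_0^Tl$ is bounded.

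Along these trajectories $\xi$ is bounded in $BV$. For a subsequence, $\xi$ converges in $L^1$, $x$ converges uniformly, and $l\,dt$ converges weakly to a measure $\lambda$. The limit is a ray with $\int\theta(t,x(t))\,d\lambda=0$. ∎

## 6. Convergence analysis

**THEOREM 6.1.** *Assume* (H1)–(H3). *There are $h_0>0$ and $C>0$ such that* (2.2) *holds for every $D\in\mathcal C_{h_0}\cup\mathcal H^{2/3}_{h_0}$. In particular, $(\mathrm{NP}_D)$ has a unique solution for all data, and*

$$
\|\bar u_D\|_{L^2((0,T)\times\partial D)}\le C\|(y_0,y_1)\|_{H^1(D)\times L^2(D)} .
$$

*Proof.* By (S1) we may assume that $D$ is smooth. We follow the frequency decomposition of [15] and the uniqueness argument of [2].

*Step 1. One spectral interval.* There is $\delta>0$ such that, for $h,\varepsilon\le\delta$, every wave (4.18) satisfies

$$
\int_\delta^{T-\delta}\!\!\int_{\partial D}\theta_2^2|v|^2\ge\delta . \tag{6.1}
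$$

Otherwise there would be a sequence to which Theorem 5.1 and Lemma 5.3 apply, contradicting (H3).

*Step 2. All high frequencies.* Choose a real $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. For large $|j|$ put $\chi_j(\lambda)=\chi(|\lambda|^{3/4}\operatorname{sgn}\lambda-j)$. If $z$ is elementary, then (6.1) applies, after normalization, to $\chi_j(i\partial_t)z$ or to its conjugate, with $\varepsilon=|j|^{-4/3}$.

Let $\rho\in C_c^\infty(0,T)$ be equal to one near $[\delta,T-\delta]$. Away from $t=0$, the kernel of $\chi_j(i\partial_t)$ and its derivatives are $O(|j|^{-N}|t|^{-N})$ for every $N$. Also, the integral of $z$ against a Schwartz function of $t$ is bounded in $H^1(D)$ by $\|z\|_{-1}$ times a Schwartz seminorm. Hence, in $L^2((\delta,T-\delta)\times\partial D)$,

$$
\theta_2\chi_j(i\partial_t)z=\chi_j(i\partial_t)(\rho\theta_2z)+O(|j|^{-1}\|z\|_{-1}).
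$$

We sum the squares over $j$ by Plancherel's theorem, and we bound the remaining low frequencies by $\|z\|_{-1}$. This gives

$$
\|z\|_0\le C\|\rho\theta_2z\|_{L^2(\mathbb R\times\partial D)}+C\|z\|_{-1}. \tag{6.2}
$$

By (S1) and density, (6.2) also holds in $\Omega$ for all solutions with $\|z\|_1<\infty$.

*Step 3. Low frequencies.* Let $\mathcal N$ be the space of solutions in $\Omega$ with $\|z\|_0<\infty$ whose trace vanishes on $(0,T)\times(\Gamma\cap O)$. Apply (6.2) to time mollifications of $z$ and $z_t$. We get

$$
\|z\|_0\le C\|z\|_{-1},\qquad\|z_t\|_0\le C\|z\|_0\qquad\text{for }z\in\mathcal N .
$$

Thus $\mathcal N$ is finite dimensional and invariant under $\partial_t$. If $\mathcal N\ne\{0\}$, an eigenvector of $\partial_t$ gives a Neumann eigenfunction that vanishes on the nonempty open set $\Gamma\cap O$. Its extension by zero solves a Helmholtz equation across that set. It therefore vanishes by analyticity. Hence $\mathcal N=\{0\}$.

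If the theorem were false, there would be $D_k\in\mathcal A_{1/k}$ and elementary solutions with $\|z_k\|_0=1$ and $\|\theta z_k\|_{L^2}\to0$. The limit $z$ given by (S2) belongs to $\mathcal N$, whereas (6.2) gives $1\le C\|z\|_{-1}$. This is a contradiction. ∎

**THEOREM 6.2.** *Assume* (H1)–(H3). *Let $D_k\in\mathcal A_{h_k}$ with $h_k\to0$, and let $g_k:\Gamma\to\partial D_k$ be the radial projection. Take as data the restrictions of a fixed pair in $H^1(\mathbb R^2)\times L^2(\mathbb R^2)$. Then*

$$
\bar u_{D_k}\circ g_k\to\bar u_\Omega\qquad\text{strongly in }L^2((0,T)\times\Gamma).
$$

*Proof.* The Jacobians of $g_k$ tend to one uniformly. By Theorem 6.1, a subsequence of the controls converges weakly to some $u$. Passing to the limit in (2.1), one eigenfunction at a time, we see that $u$ is feasible for $(\mathrm{NP}_\Omega)$.

Choose elementary $z_k$ with $\|\theta z_k-\bar u_{D_k}\|\to0$. By (2.2) and (S2), a subsequence has a limit $z$ with $\|z\|_0<\infty$ and $u=\theta z$. The Fourier coefficients of the data, weighted as in $H^1\times L^2$, converge termwise and their norms converge. They therefore converge in $\ell^2$, and

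$$
\|\bar u_{D_k}\|^2=\ell_{D_k}(z_k)+o(1)\to\ell_\Omega(z).
$$

Let $z^\delta$ be a time mollification of $z$. The trace of $z$ belongs to $H^{-1}_{\rm loc}(\mathbb R;L^2(\Gamma))$, and $\theta_1$ is smooth. Friedrichs' commutator lemma therefore gives $\theta z^\delta\to\theta z$ in $L^2$. Each $z^\delta$ is a limit of elementary solutions in the norm $\|\cdot\|_1$. Hence $u=\bar u_\Omega$ by the characterization in section 2, and (2.1) gives

$$
\|u\|^2=\lim_{\delta\to0}\ell_\Omega(z^\delta)=\ell_\Omega(z).
$$

Weak convergence and convergence of the norms imply strong convergence. The limit does not depend on the subsequence. ∎

## 7. Loss of controllability below the exponent 2/3

We begin with a wave packet that does not move. Fix $\alpha'\in(1/3,2/3)$. For a large integer $m$ put $\eta=m^{-\alpha'}$ and

$$
F_m(\zeta)=\zeta+\frac{\eta\,\zeta^{2m+1}}{2m+1},\qquad\Phi_m(x)=F_m(e^{i(x_1+ix_2)}).
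$$

The map $F_m$ is injective on the closed unit disk, since $\operatorname{Re}F_m'>0$. The conformal map $\Phi_m$ transforms the Neumann wave equation in the image of the disk into

$$
\varrho\,z_{tt}-\Delta z=0\ \ (x_2>0),\qquad\partial_2z=0\ \ (x_2=0), \tag{7.1}
$$

where $\varrho=e^{-2x_2}(1+2\eta e^{-2mx_2}\cos2mx_1+\eta^2e^{-4mx_2})$.

**LEMMA 7.1.** *For every $r>0$ and $T'>0$ there are smooth functions $z_m(t,x)$, supported in $\{|x_1|<r,\ 0\le x_2<r\}$ and satisfying the Neumann condition, such that*

$$
\|z_m(0)\|_{L^2}\ge c>0,\qquad\sup_{|t|\le T'}\|\varrho\,\partial_t^2z_m-\Delta z_m\|_{L^2}=O(m^{-N})\quad\text{for every }N.
$$

*Proof.* Consider functions of the half-plane with $v(x_1+\pi/m,x_2)=-v(x)$, with norms taken over one cell. Let $A_\xi=(-i\partial_1+\xi)^2-\partial_2^2$, with the Neumann condition. We study the problem

$$
A_\xi v=\lambda^2\varrho\,v. \tag{7.2}
$$

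The numbers $\lambda^{-2}$ are the eigenvalues of the compact operator $K_\xi=\varrho^{1/2}A_\xi^{-1}\varrho^{1/2}$.

*Step 1. A spectral gap for $\xi=0$.* The problem splits into even and odd functions of $x_1$. In this step we let $\eta$ vary in $[0,m^{-\alpha'}]$. In the variables $X=mx_1$ and $Y=m^{2/3}x_2$, the Rayleigh quotient for $m^{-4/3}(\lambda^2-m^2)$ is

$$
\frac{\iint|v_Y|^2+m^{2/3}(|v_X|^2-|v|^2)+m^{2/3}(1-\varrho)|v|^2}{\iint\varrho|v|^2}.
$$

By antiperiodicity, the middle term is nonnegative. It controls $m^{2/3}$ times the squared norm of all harmonics other than $\cos X$ and $\sin X$. Moreover,

$$
m^{2/3}(1-\varrho)=m^{2/3}\big(1-e^{-2m^{-2/3}Y}\big)+O\big(\eta m^{2/3}e^{-2m^{1/3}Y}\big).
$$

The first term increases to $2Y$. The remainder has integral $O(\eta m^{1/3})=o(1)$ in $Y$, so its quadratic form is $o(1)(\|v\|^2+\|v_Y\|^2)$.

Consequently, normalized sequences with bounded quotient are bounded in $H^1$ and precompact in $L^2$. By interpolation they are also precompact in $L^\infty_YL^2_X$. Let $E_1<E_2$ be the first two Neumann eigenvalues of $-\partial_Y^2+2Y$ on the half-line, and let $a_1$ be the first normalized eigenfunction. Since $a_1'(0)=0$, we have $a_1(0)\ne0$. The min-max principle shows that, in each parity class and uniformly in $\eta$,

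$$
\lambda_j^2=m^2+m^{4/3}(E_j+o(1)),\qquad j=1,2 .
$$

The first normalized eigenfunctions converge, up to sign, to $\sqrt{2/\pi}\,a_1(Y)\cos X$ and $\sqrt{2/\pi}\,a_1(Y)\sin X$. For these simple eigenvalues,

$$
\frac{d\lambda_1^2}{d\eta}=-\lambda_1^2\,\frac{\iint\partial_\eta\varrho\,|v|^2}{\iint\varrho|v|^2}=\mp\tfrac12m^{5/3}\big(a_1(0)^2+o(1)\big),
$$

with the minus sign in the even class. The two eigenvalues coincide for $\eta=0$. Hence, for $\eta=m^{-\alpha'}$, the lowest eigenvalue $\lambda^2$ of (7.2) is simple and lies at distance at least $c\eta m^{5/3}$ from all the others.

*Step 2. Dependence on $\xi$.* The largest eigenvalue of $K_0$ is isolated by a gap of at least $c\eta m^{-7/3}$. For complex $|\xi|\le m/4$, separation of variables gives $\|K_\xi-K_0\|\le C|\xi|m^{-3}$. We apply analytic perturbation theory [14] in the disk

$$
|\xi|\le\Xi:=c'\eta m^{2/3}=c'm^{2/3-\alpha'},
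$$

with $c'$ small. It gives a holomorphic solution $(\lambda(\xi),v_\xi)$ of (7.2) such that

$$
\|v_0\|_{L^2}=1,\qquad\|v_\xi\|_{L^2}+m^{-1}\|\nabla v_\xi\|_{L^2}\le C,\qquad|\lambda(\xi)-\lambda(0)|\le C|\xi|.
$$

The reflection $x_1\mapsto-x_1$ shows that $\lambda$ is even. By Schwarz's lemma,

$$
|\lambda(\xi)-\lambda(0)|\le C|\xi|^2/\Xi,\qquad\|v_\xi-v_0\|_{L^2}\le C|\xi|/\Xi. \tag{7.3}
$$

*Step 3. The packet.* Put $J=\Xi^{1/2}$, which grows like a positive power of $m$. For $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$, the function

$$
z(t,x)=\int\chi(\rho)\,e^{iJ\rho x_1-it\lambda(J\rho)}v_{J\rho}(x)\,d\rho
$$

solves (7.1). By (7.3) and Cauchy's estimates, all $\rho$-derivatives of the amplitude $e^{-it\lambda(J\rho)}v_{J\rho}$ are bounded by $Cm$ in $H^1$ of a cell, for $|t|\le T'$. Integrations by parts in $\rho$ show that $z=O(m^{-N})$ in $H^1(\{r/2\le|x_1|\le r\})$.

For real $|\xi|\le J$ and $x_2\ge r/4$, we have $(m-|\xi|)^2-\lambda^2\varrho\ge c_rm^2$. Testing (7.2) with an exponential weight shows that $v_\xi$ is exponentially small in $H^1(\{x_2\ge r/2\})$ on each cell.

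On the cell at the origin, $z(0)=v_0+o(1)$ in $L^2$, by (7.3) and $J/m\to0$. It remains to multiply $z$ by a product cutoff that equals one for $|x_1|,x_2\le r/2$. ∎

**THEOREM 7.2.** *Assume* (H1) *and* (H2), *and suppose that some open arc of $\Gamma$ is disjoint from $\bar O$. For every $0<\alpha<2/3$ and every small $h>0$ there is $D\in\mathcal H_h^\alpha$ that is not controllable from $\partial D\cap O$ in any time, with any bounded weight. If* (H3) *holds and $h$ is small enough, then $D$ satisfies the geometric control condition in time $T$.*

*Proof.* Choose $\alpha'\in(\max\{\alpha,1/3\},2/3)$. Choose disjoint closed arcs $\Gamma_j$, $j\ge1$, in a compact part of the given arc.

Inside $\Gamma_j$ we modify $\Gamma$ so that it contains a short arc of a unit circle, tangent to $\Gamma$ and curved toward the domain. If the modification takes place on an arc of length $l$, its $C^2$ norm is bounded. Its $C^{1,\alpha}$ norm is therefore $O(l^{1-\alpha})$, and we make it smaller than $2^{-j-1}h$.

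On the middle part of this circular arc we replace the circle by its image under $F_m$, using a fixed cutoff. This second modification has $C^{1,\alpha}$ norm $O(m^{\alpha-\alpha'})$. The map $\Phi_m$ carries the functions of Lemma 7.1, with $r$ small and $T'=j$, to the modified domain. Choose $m=m_j$ so large that the second modification has norm below $2^{-j-1}h$ and that the resulting function $\tilde z_j$, after normalization, satisfies

$$
\|\tilde z_j(0)\|_{L^2}=1,\qquad\partial_\nu\tilde z_j=0,\qquad\sup_{|t|\le j}\|(\partial_t^2-\Delta)\tilde z_j\|_{L^2}\le1/j .
$$

The support of $\tilde z_j$ avoids $\bar O$ and all the other arcs. These properties are local, so they persist in the domain $D\in\mathcal H_h^\alpha$ obtained by making all the modifications.

Let $z_j$ be the exact Neumann wave in $D$ with the initial data of $\tilde z_j$. On every fixed time interval, the energy estimate gives $z_j-\tilde z_j\to0$ in $H^1(D)$. Hence the trace of $z_j$ on $\partial D\cap O$ tends to zero in $L^2$, whereas $\|z_j\|_0\ge1$. Inequality (2.2) would extend by density to these solutions, so it fails in every time.

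For the last assertion, suppose that domains $D_k\in\mathcal H^\alpha_{1/k}$ have rays $x_k$ with $\lambda_k(\{x_k\in O\})=0$. Take a smooth field $X$ with $X\cdot\nu\ge1$ on all the boundaries. Differentiating $X(x_k)\cdot\dot x_k$ shows that the masses of $\lambda_k$ are bounded. By Helly's theorem, a subsequence converges to a ray of $\Omega$. Its measure $\lambda$ vanishes on the open set $\{x\in O\}$, contrary to (H3). ∎

*Remark* 7.3. The elliptic analysis of [10] starts from two geometric estimates: the boundaries are at distance $O(h^2)$, and the normals differ by $O(h)$. For waves these two estimates are not sufficient. The smooth domains $F_m(B(0,1))$ satisfy both with respect to the unit disk, with $h=m^{-\alpha'}$. Yet, if $\bar O$ omits an arc of the circle, Lemma 7.1 shows that their best constants in (2.2) exceed every power of $1/h$ as $m\to\infty$, for every fixed $T$. By Theorem 6.1, under (H3) the constants of the inscribed polygons remain bounded.
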